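\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\LRU}{\textsc{Lru}}
\newcommand{\ARC}{\textsc{Arc}}
\newcommand{\CAR}{\textsc{Car}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\CLOCK}{\textsc{Clock}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Analyzing Adaptive Cache Replacement by Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ARC\ and \CAR\ are cache replacement algorithms that use a self-tuning
parameter to divide a cache of size $N$ between recently and frequently
requested pages. For learning rate 1, Consuegra et al.\ gave upper bounds of
$4N$ and $18N$ on their competitiveness ratios, as well as bounds against an
offline algorithm with a smaller cache. Their analysis uses three potential
functions, each with a long case analysis. We replace all three by one short
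counting argument, which follows a single cached page that is not being
requested. In the same setting, it shows that \ARC\ is
$\frac{3N}{N-N_O+1}$-competitive and that \CAR\ is
$\frac{7N}{N-N_O+1}$-competitive against an offline cache of any size
$N_O\le N$. This improves each of their upper bounds for the two algorithms.
\end{abstract}

\section{Introduction}

The \emph{Adaptive Replacement Cache} (\ARC) of Megiddo and Modha \cite{MM03}
and \emph{\CLOCK\ with Adaptive Replacement} (\CAR) of Bansal and Modha
\cite{BM04} were designed as successors to \LRU\ and \CLOCK. Both remember the
names of recently evicted pages and use them to decide how much room to give
to pages that have been seen only once. The benchmark for their worst-case
behavior comes from Sleator and Tarjan \cite{ST85}: with a cache of size $N$,
against an optimal offline algorithm \OPT\ with a cache of size $N_O\le N$,
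\LRU\ has competitiveness ratio $N/(N-N_O+1)$, and no deterministic online
algorithm does better.

In the \textbf{cache replacement problem}, a request for a page outside the
cache is a \emph{fault}. It costs 1, and the page must be brought in. We write
$C_A$ and $C_O$ for the costs of an algorithm $A$ and of \OPT. We call $A$
\emph{$r$-competitive} if $C_A\le r\,C_O+g$ on every request sequence, where
$g$ does not depend on the sequence.

Consuegra, Martinez, Narasimhan, Rangaswami, Shao and Vietri \cite{CMN15} gave
the first competitive analysis of \ARC\ and \CAR, and we know of no later one.
Their main result is that both ratios are within a constant factor of that of
\LRU. They assume \emph{learning rate} 1, which means that the adaptive
parameter $p$ moves in steps of one. We make the same assumption throughout.

Our contributions are the following (see Table~\ref{tab:res}).
\begin{enumerate}
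\item We give one proof that covers both algorithms and all sizes $N_O\le N$.
  It assigns no ranks to pages and never compares the online cache with the
  offline one.
\item The proof gives the ratio $3N/(N-N_O+1)$ for \ARC\ and $7N/(N-N_O+1)$
  for \CAR. In particular, the ratios are below 6 and 14 when $N\ge 2N_O$.
\item To make the account complete, we verify the lower bound $N+1$ of
  \cite{CMN15}, for $N=N_O\ge2$, for both algorithms at once.
\end{enumerate}

The idea is as follows. While at most $N$ distinct pages are being requested,
some page that is never requested stays in the full cache up to the last
fault. Every page queued behind it is safe from eviction. Under \ARC\ this
page keeps its place in its queue, and under \CAR\ it moves at most once.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Upper bound, $N_O=N$ & Upper bound, $N_O\le N$ & Reference\\
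\hline\hline
\ARC & $4N$ & $12N/(N-N_O+1)$ & \cite{CMN15}\\ \hline
\ARC & $3N$ & $3N/(N-N_O+1)$ & Theorem~\ref{thm:ub}\\ \hline
\CAR & $18N$ & $18N/(N-N_O+1)$ & \cite{CMN15}\\ \hline
\CAR & $7N$ & $7N/(N-N_O+1)$ & Theorem~\ref{thm:ub}\\ \hline
\end{tabular}
\caption{Competitiveness ratios with learning rate 1}
\label{tab:res}
\end{table}

Section~\ref{sec:bg} defines the algorithms and reviews the earlier ideas that
we use. Section~\ref{sec:lb} treats the lower bound. Section~\ref{sec:ub},
which does not depend on it, proves the upper bounds.
Section~\ref{sec:concl} closes with open questions.

\section{Previous Work on Cache Replacement Strategies}
\label{sec:bg}

We restate the pseudocode in the appendix of \cite{CMN15} so as to show what
the two algorithms have in common.

\paragraph*{The Common Structure}
Each algorithm keeps two disjoint queues $L_1$ and $L_2$. Read from head to
tail, $L_i$ consists of a history list $B_i$ followed by a main list $T_i$.
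The cache is $T_1\cup T_2$. Let $t_i=|T_i|$ and $\ell_i=|L_i|$. There is also
an integer parameter $p$. Initially $p=0$ and the queues are empty. The queues
change through three operations.
\begin{itemize}
\item To \emph{append} a page to $L_i$ is to take it from its present
  position, if it has one, and put it at the tail of $T_i$.
\item To \emph{evict} from $T_i$ is to make the head of $T_i$ the tail of
  $B_i$. The order of $L_i$ does not change.
\item To \emph{discard} from $L_i$ is to delete the head of $L_i$.
\end{itemize}
A fault on page $x$ has \emph{type 1} if $x\in B_1$, \emph{type 2} if
$x\in B_2$, and \emph{type 0} if $x$ is in neither queue. Both algorithms use
the following routines on a fault.
\begin{description}
\item[\normalfont\textsc{Adapt}:] On type 1, set $p=\min\{p+1,N\}$. On type 2,
  set $p=\max\{p-1,0\}$.
\item[\normalfont\textsc{Trim}:] On type 0 only: if $\ell_1=N$, discard from
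  $L_1$; otherwise, if $\ell_1+\ell_2=2N$, discard from $L_2$.
\item[\normalfont\textsc{Insert}:] On type 0, append $x$ to $L_1$. On types 1
  and 2, append $x$ to $L_2$.
\end{description}

\paragraph*{The \ARC\ Algorithm}
On a hit, \ARC\ appends the requested page $x$ to $L_2$. On a fault, it runs
\textsc{Adapt} and \textsc{Trim}, then \textsc{Replace} if the cache still
holds $N$ pages, and finally \textsc{Insert}. Its \textsc{Replace} routine
evicts from $T_1$ if $t_1>p$, or if $x\in B_2$ and $t_1=p\ge1$. Otherwise it
evicts from $T_2$.

\paragraph*{The \CAR\ Algorithm}
On a hit, \CAR\ only \emph{marks} $x$. On a fault, it runs \textsc{Replace} if
the cache holds $N$ pages, and then \textsc{Trim}, \textsc{Adapt} and
\textsc{Insert}, leaving $x$ unmarked. Its \textsc{Replace} routine looks at
the head of $T_1$ if $t_1\ge\max\{1,p\}$, and at the head of $T_2$ otherwise.
If that page is unmarked, it is evicted. If it is marked, it is
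\emph{recycled}, that is, unmarked and appended to $L_2$, and \textsc{Replace}
starts again.

\medskip
In both algorithms, the first $N$ distinct pages enter the cache without
displacing anything, and each later fault exchanges one cached page for the
requested one. Also, \textsc{Trim} keeps $\ell_1\le N$, so
$\ell_1+\ell_2=2N$ implies $\ell_2\ge N$. Two properties can now be read off
the rules.
\begin{description}
\item[(P1)] A discard takes place only from a queue that holds at least $N$
  pages, none of which is the requested page.
\item[(P2)] A type 2 fault that finds $p=0$ and $T_1\neq\emptyset$ removes the
  head of $T_1$ from $T_1$.
\end{description}

\paragraph*{Earlier Analyses}
Two of the potential functions in \cite{CMN15} add up weighted ranks of pages
that \OPT\ does not hold. The third weighs the most recent parts of the queues
that \OPT\ does hold. All three contain $p$ as a term, and the analysis uses
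(P2) when $p$ can fall no further. We keep these two ideas. Cutting the
requests into phases is classical \cite{ST85,KMRS88,FKL91}. Young \cite{You94}
uses it for \emph{conservative} algorithms, which fault at most $N$ times on
any run of requests to $N$ distinct pages. The next section shows that \ARC\
and \CAR\ are not conservative. Lemmas~\ref{lem:phase} and~\ref{lem:keep}
below are the two halves of the standard phase analysis of \LRU; the new step
is Lemma~\ref{lem:anchor}.

\section{Lower Bounds on the Competitiveness Ratios}
\label{sec:lb}

Both the following result and the request pattern in its proof come from
\cite{CMN15}. The condition $N\ge2$ is needed because a cache of size 1 leaves
no choice of eviction.

\begin{theorem}[\cite{CMN15}]
\label{thm:lb}
For $N=N_O\ge2$, the competitiveness ratios of \ARC\ and \CAR\ with learning
rate 1 are at least $N+1$.
\end{theorem}

\begin{proof}
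Call a configuration \emph{ready} if $L_1$ is empty, $p\le1$, and $T_2$
consists of $N$ unmarked pages, say $a_1,\dots,a_N$ from head to tail. The
initial requests $a_1,a_1,\dots,a_N,a_N$ make \ARC\ ready. They leave \CAR\
with $p=0$ and all $N$ pages marked in $T_1$, so its next fault first recycles
them all and then proceeds as from a ready configuration.

From a ready configuration, take a new page $y$ and request
$y,a_1,y,a_2,\dots,a_{N-1}$. Both algorithms act as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Request & Fault type & $T_1$ before & Page evicted & $p$ after\\
\hline\hline
$y$ & 0 & $\emptyset$ & $a_1$ & $\le1$\\ \hline
$a_1$ & 2 & $y$ & $y$ & 0\\ \hline
$y$ & 1 & $\emptyset$ & $a_2$ & 1\\ \hline
$a_j$, $2\le j<N$ & 2 & $\emptyset$ & $a_{j+1}$ & 0\\ \hline
\end{tabular}
\end{center}
Only the first request can cause a discard, and only if $\ell_2=2N$, in which
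case the discarded page is ahead of all the $a_j$. The round ends in a ready
configuration, with $y$ cached in place of $a_N$. It costs $N+1$, whereas an
offline algorithm holding $a_1,\dots,a_N$ serves it by making that one
exchange. The round can be repeated any number of times.
\end{proof}

\section{Analyzing \ARC\ and \CAR\ using phases}
\label{sec:ub}

\subsection{The generic approach}

Cut the request sequence greedily into \emph{phases}, each as long as possible
while containing at most $N$ distinct pages. The \emph{charge} of a request is
its cost to the online algorithm plus the change it causes in $p$. By
\textsc{Adapt}, the charges are as follows, where $p$ is the value before the
request.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
Request & hit & type 0 & type 1 & type 2, $p>0$ & type 2, $p=0$\\ \hline
Charge & 0 & 1 & $\le2$ & 0 & 1\\ \hline
\end{tabular}
\end{center}

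\begin{lemma}
\label{lem:phase}
If every phase has total charge at most $K$, then
$C_A\le\frac{K}{N-N_O+1}\,C_O+K$.
\end{lemma}

\begin{proof}
Let there be $m$ phases. Since $p$ starts at 0 and is never negative, $C_A$ is
at most the sum of the charges, so $C_A\le mK$. Take any phase but the last,
and let $x$ be its first page. The requests after that first one, up to and
including the first request of the next phase, involve $N$ distinct pages
other than $x$. When they begin, \OPT\ holds $x$, and hence at most $N_O-1$ of
those pages. These $m-1$ runs of requests are disjoint, so
$C_O\ge(m-1)(N-N_O+1)$.
\end{proof}

\subsection{Analyzing the Competitiveness of \ARC\ and \CAR}

\begin{theorem}
\label{thm:ub}
Let $1\le N_O\le N$. With learning rate 1, on every request sequence,
\[
C_{\mathrm{ARC}}\le\frac{3N}{N-N_O+1}\,C_O+3N
\qquad\text{and}\qquad
C_{\mathrm{CAR}}\le\frac{7N}{N-N_O+1}\,C_O+7N .
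\]
\end{theorem}

By Lemma~\ref{lem:phase}, it suffices to show that a phase is charged at most
$3N$ under \ARC\ and at most $7N$ under \CAR. We first limit what the
algorithms can forget during a phase.

\begin{lemma}
\label{lem:keep}
Let $L$ be the queue $L_1$ of either algorithm, or the queue $L_2$ of \ARC. A
page appended to $L$ during a phase is not discarded from $L$ later in that
phase.
\end{lemma}

\begin{proof}
Pages are appended to $L$ only when they are requested. So if the head of $L$
was appended in the current phase, then every page of $L$ has been requested
in this phase. By (P1), a discard from $L$ at that point would exhibit $N+1$
distinct pages in the phase.
\end{proof}

A \emph{stretch} is a run of consecutive requests within one phase. It is
\emph{anchored in $T_i$} if some page $z$ lies in $T_i$ when the stretch
begins, is not requested in it, and is neither recycled nor removed from the
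cache before its last request. Up to the arrival of that last request, we then
have:
\begin{quote}
$(*)$\quad A page appended to $L_i$ during the stretch lies behind $z$ in
$T_i$ for as long as it remains in $L_i$. It is not the head of $T_i$, so it
cannot be evicted, recycled or discarded from there.
\end{quote}
The type and the charge of a request are determined when it arrives, so what
happens to $z$ while the last request is being served does not matter.

\begin{lemma}
\label{lem:anchor}
A stretch anchored in $T_2$ is charged at most $3N$. A stretch anchored in
$T_1$ is charged at most $3N$ under \ARC\ and at most $4N$ under \CAR.
\end{lemma}

\begin{proof}
Let $x$ be any of the at most $N$ pages requested in the stretch. All faults
mentioned below are faults within the stretch.

\smallskip\noindent\textbf{Case 1: the anchor $z$ is in $T_2$.}
Once $x$ is appended to $L_2$, it stays cached by $(*)$. Hence a fault of type
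1 or 2 is the last fault on $x$. After a type 0 fault, $x$ is in $L_1$, and by
Lemma~\ref{lem:keep} it can leave $L_1$ only by being appended to $L_2$. So
its next fault, if there is one, has type 1. Thus $x$ is charged at most
$1+2$, and the stretch at most $3N$.

\smallskip\noindent\textbf{Case 2: the anchor $z$ is in $T_1$.}
By (P2), each type 2 fault with nonzero charge removes from $T_1$ either $z$
or a page ahead of $z$. There are at most $N$ such pages at the start, and no
page is ever placed ahead of $z$. So the type 2 faults are charged at most $N$
in total. It remains to count the faults of types 0 and 1 on $x$.
\begin{itemize}
\item After a type 0 fault, $x$ lies behind $z$. By $(*)$, \CAR\ leaves it
  there, and \ARC\ can only move it to $L_2$, where it stays by
  Lemma~\ref{lem:keep}. So $x$ has no further fault of type 0 or 1.
\item After a type 1 fault, $x$ is in $L_2$. Under \ARC\ it stays there by
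  Lemma~\ref{lem:keep}, and has no further fault of type 0 or 1. Under \CAR\
  it stays there unless it is discarded, in which case its next fault has
  type 0.
\end{itemize}
These faults on $x$ are therefore charged at most 2 under \ARC\ and at most
$2+1$ under \CAR. The totals are at most $N+2N$ and $N+3N$, respectively.
\end{proof}

\paragraph*{Completing the proof of Theorem~\ref{thm:ub}}
The first phase has at most $N$ faults, all of type 0, so it is charged at
most $N$. A phase without faults is charged nothing. In any other phase, let
$S$ be the stretch from the start of the phase through its last fault. All of
the charge of the phase falls in $S$.

When that last fault arrives, the cache holds $N$ pages other than the
requested one. One of them, $z$, is therefore requested nowhere in the phase.
Since pages enter the cache only on request, $z$ has been cached since the
phase began.

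Under \ARC, no page is ever recycled, so $z$ anchors $S$. By
Lemma~\ref{lem:anchor} the charge is at most $3N$.

Under \CAR, recycling $z$ removes its mark, and only a request could restore
it. So $z$ is recycled at most once in the phase. If this does not happen
before the last request of $S$, then $z$ anchors $S$ and the charge is at most
$4N$. Otherwise, cut $S$ just after the request that recycles $z$. Then $z$
anchors the first part in $T_1$ or $T_2$, and the second part in $T_2$. By
Lemma~\ref{lem:anchor} the charge is at most $4N+3N=7N$. \qed

\section{Conclusions and Future Work}
\label{sec:concl}

With learning rate 1, \ARC\ and \CAR\ are competitive for the same reason. An
unrequested page in $T_2$ protects every page that enters $T_2$ after it. An
unrequested page in $T_1$ cannot survive many faults on $B_2$, because these
drive $p$ to zero and then advance the page to the head of $T_1$. The upper
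bound uses nothing about the choice between $T_1$ and $T_2$ in
\textsc{Replace} beyond (P2).

The exact ratios, asked for in \cite{CMN15}, are still open. For $N=N_O\ge2$
they now lie between $N+1$ and $3N$ for \ARC, and between $N+1$ and $7N$ for
\CAR. It would also be interesting to treat the variable learning rates of
\cite{MM03,BM04}. There a single type 1 fault can raise $p$ by about $N$, and
our count does not give a linear bound.

\end{document}
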